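# Extrapolation of conditional marginal excess moments when covariates are hidden

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conditional marginal excess moments measure how far one risk exceeds its $(1-p)$-quantile when a second risk is extreme. They can be extrapolated beyond the data if the risks are of Pareto type and asymptotically dependent given an observed covariate. We assume this only given a further, unobserved covariate, which may act on the tail indices, the scales and the tail copula. The observed risks are then typically asymptotically independent, and the Weissman factor has the wrong exponent.

Under a uniform second order condition and a polynomial lower bound on the local mass of the hidden indices, we construct an estimator and a confidence interval for $n^{-N}\le p\le 1/n$. The set $\Gamma$ of hidden index pairs determines a critical moment order $\beta_c$. For orders $\beta$ between $\beta_c$ and the reciprocal of the largest tail index of the first risk, the relative error is $O(n^{-c})$. For $0\le\beta<\beta_c$ it is $O((\ln\ln n)^{-1-\beta})$, under a local condition that holds for every convex $\Gamma$. The latter rate is minimax under a further condition, satisfied by all convex bodies with $C^2$ boundary. Thus the second moment of a reinsurance payment can be estimable at a polynomial rate when its mean is not.

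## 1 Introduction

Reinsurers and regulators need to know how large one loss is when another is exceptional, often at levels that have never been observed. Two standard answers are the marginal expected shortfall, whose extreme value theory is due to Cai et al. (2015), and the marginal mean excess, see Das and Fasen-Hartmann (2018). For positive risks $(Y^{(1)},Y^{(2)})$ recorded with a covariate $X\in\mathbb R^d$, Goegebeur et al. (2023) introduced the conditional marginal excess moment
$$
\theta_{\beta,p}(x_0)=\mathbb E\left[\big(Y^{(1)}-U_1(1/p|x_0)\big)_+^\beta\,\Big|\,Y^{(2)}>U_2(1/p|x_0),\,X=x_0\right],
$$
where $U_j(1/p|x_0)$ is the conditional $(1-p)$-quantile of $Y^{(j)}$. The orders $\beta=1,2$ give the mean and variance of a reinsurance payment under stress. With $y_+^0:=\mathbb 1_{\{y>0\}}$, the order $0$ gives a conditional exceedance probability.

These authors estimate the moment at an intermediate level $k/n$ and multiply it by a Weissman (1978) factor $(k/(np))^{\beta\hat\gamma_1}$. They obtain asymptotic normality when $\beta\gamma_1(x_0)<1/2$ and the risks are asymptotically dependent given $X$.

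This model is not preserved when a covariate is left out. Suppose that it holds given $(X,Z)$ and that $Z$ is not observed. If the two tail indices are largest in different parts of the population, the risks are asymptotically independent given $X$, however small the heterogeneity. Since no dataset contains every relevant covariate, one would like to know whether extrapolation survives their omission.

Earlier work does not settle this. Das and Fasen-Hartmann (2018) and Cai and Musta (2020) treat asymptotic independence through a hidden limit measure in the spirit of Ledford and Tawn (1996), with integrability conditions on it. Wadsworth and Tawn (2013) extrapolate along rays on the logarithmic scale, and Nolde and Wadsworth (2022) relate the resulting exponents to limit sets of samples. Working with a large deviation principle, de Valk (2016) consistently estimates the logarithms of probabilities of order $n^{-N}$, which leaves a premium undetermined up to a factor $n^{o(1)}$. Heterogeneous univariate data are studied by Einmahl and He (2023).

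Here we show that the relative error can still tend to zero, with no parametric model and no smoothness for the hidden covariate. There is a critical order $\beta_c$. Above it, the moment is essentially a Laplace transform in the logarithm of the threshold, and classical analytic continuation gives a polynomial rate. Our main results concern $\beta<\beta_c$, where both thresholds matter and the moment need not be analytic along any ray. Under local geometric conditions on the hidden indices, we prove matching upper and lower bounds of order
$$
(\ln\ln n)^{-(1+\beta)} .
$$
This rate depends neither on $d$ nor on the second order and Hölder exponents.

The key observation is that an average of the moment *over neighbouring rays* is analytic in the radial variable, provided that the weight is a suitable entire function. This uses only the homogeneity of tail copulas and the bound $R(v_1,v_2)\le v_1\wedge v_2$. A sharper weight gives a thinner domain of analyticity, and balancing the two yields the rate. The geometry resembles random coefficient regression with regressors of limited range, see Gaillac and Gautier (2022). The analytic tools are classical: sinc products (Ingham, 1934) and the loss of accuracy in continuation along a strip (see Trefethen, 2020).

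Section 2 describes the model, Section 3 the estimator, and Section 4 the lower bound. Section 5 gives examples. Auxiliary lemmas are collected in Section 6, and the main results are proved in Section 7.

## 2 The model and the order of the excess moments

Let $(Y_i^{(1)},Y_i^{(2)},X_i)$, $i\le n$, be an i.i.d. sample. For $s\in\mathbb R^2$ and $t\in\mathbb R$ put
$$
S(s|x)=\mathbb P(\ln Y^{(1)}>s_1,\ln Y^{(2)}>s_2|X=x),\qquad S_j(t|x)=\mathbb P(\ln Y^{(j)}>t|X=x).
$$
We omit $x$ when $x=x_0$.

Fix $\beta\ge0$ and $M\ge2$. A *type* is a vector $z=(\gamma_1,\gamma_2,A_1,A_2,R)$, where $R$ is a tail copula and
$$
\gamma_j,A_j\in[1/M,M],\qquad R(1,1)\ge 1/M,\qquad \beta\gamma_1\le 1-1/M .
$$
With locally uniform convergence for $R$, the types form a compact metric space $\mathcal Z$. Write $\gamma=(\gamma_1,\gamma_2)$ and
$$
S_{j,z}(t)=A_je^{-t/\gamma_j},\qquad S_z(s)=R\big(S_{1,z}(s_1),S_{2,z}(s_2)\big),
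$$
$$
m_z(s)=\int_{e^{s_1}}^\infty\beta(y-e^{s_1})^{\beta-1}S_z(\ln y,s_2)\,dy,
$$
with $m_z=S_z$ if $\beta=0$. For a probability measure $Q$ on $\mathcal Z$, the integrals of these functions against $Q$ are denoted by $S_{j,Q}$, $S_Q$ and $m_Q$. The excess moment of $Q$ is
$$
\theta_{\beta,p}(Q)=m_Q(s_Q)/p,\qquad\text{where } S_{j,Q}(s_{Q,j})=p,\quad j=1,2.
$$

**Assumption $(\mathcal M)$** *The functions $S_j$ are continuous, and there is a probability measure $Q$ on $\mathcal Z$ such that, for $s_1,s_2,t\ge M$,*
$$
\left|\frac{S(s)}{S_Q(s)}-1\right|\le Me^{-(s_1\wedge s_2)/M},\qquad \left|\frac{S_j(t)}{S_{j,Q}(t)}-1\right|\le Me^{-t/M}. \tag{1}
$$
*Moreover, if $\Gamma$ is the support of the law of $\gamma$ under $Q$,*
$$
Q(|\gamma-g|\le\varepsilon)\ge\varepsilon^M/M,\qquad g\in\Gamma,\quad 0<\varepsilon\le1. \tag{2}
$$

Condition (1) is preserved by mixing. It therefore holds if, given $X=x_0$ and a hidden covariate $Z$, it holds with a single type. For large $M$, this is so when the margins are of Pareto type with a polynomial remainder and the survival copula differs from $R$ by $O((v_1\wedge v_2)(v_1\vee v_2)^\tau)$ for some $\tau>0$, uniformly in $Z$. Extreme value copulas satisfy this bound with $\tau=1$. Near the axes it is stronger than the second order condition of Goegebeur et al. (2023).

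Condition (2) prevents a heavy-tailed subpopulation from being too rare to be seen. It holds, for instance, if $Z$ has a density bounded away from zero on a cube and $\gamma$ is Hölder continuous in $Z$. Discrete and singular laws are also allowed.

**Assumption $(\mathcal H)$** *On the ball $\|x-x_0\|\le1/M$, the covariate $X$ has a density with values in $[1/M,M]$, and $\sup_s|S(s|x)-S(s)|\le M\|x-x_0\|^{1/M}$.*

Let $\mathcal P(\Gamma,M)$ be the class of laws satisfying $(\mathcal M)$ and $(\mathcal H)$ with a given set $\Gamma$. Define, for $r>0$,
$$
\kappa(s)=\min_{\gamma\in\Gamma}\max\Big(\frac{s_1}{\gamma_1},\frac{s_2}{\gamma_2}\Big),\qquad \lambda(r)=\kappa(r,1),\qquad \lambda_\beta(r)=\min_{r'\ge r}\{\lambda(r')-\beta r'\}.
$$
Up to marginal scaling, $\kappa$ is the function of Wadsworth and Tawn (2013). The function $\lambda$ is Lipschitz and nondecreasing, and $\lambda(r)/r$ is nonincreasing. Put
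$$
\bar\gamma_j=\max_{\gamma\in\Gamma}\gamma_j,\qquad r_0=\frac{\bar\gamma_1}{\bar\gamma_2},\qquad \eta=\frac1{\kappa(\bar\gamma)},\qquad \beta_c=\inf_{r>r_0}\frac{\lambda(r)-\lambda(r_0)}{r-r_0}.
$$
We have $\lambda(r)\ge r/\bar\gamma_1$, with equality for large $r$. Hence $\eta=1$ and $\beta_c=1/\bar\gamma_1$ if $\bar\gamma\in\Gamma$. Otherwise $\eta<1$ and $0\le\beta_c<1/\bar\gamma_1$.

**Proposition 1** *Assume $(\mathcal M)$. As $p\downarrow0$,*
$$
\ln\theta_{\beta,p}(x_0)=\zeta(\beta)\ln(1/p)+O(\ln\ln(1/p)),\qquad \zeta(\beta)=1-\bar\gamma_2\lambda_\beta(r_0).
$$
*One has $\zeta(\beta)\ge\beta\bar\gamma_1+1-1/\eta$, with equality if and only if $\beta\le\beta_c$. If $\bar\gamma\notin\Gamma$, then $\zeta(\beta)<\beta\bar\gamma_1$.*

The case $\beta=0$ identifies $\eta$ as the coefficient of tail dependence. When $\bar\gamma\notin\Gamma$, the Weissman exponent $\beta\bar\gamma_1$ is too large. Correcting it by $1-1/\eta$, as hidden regular variation suggests, makes it too small for $\beta>\beta_c$.

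Below the critical order we need a condition at the single direction $r_0$.

**Assumption $(\mathcal G)$** *There is a $\vartheta<\lambda(r_0)/r_0$ such that $\lambda(r)\ge\lambda(r_0)+\vartheta(r-r_0)-o(|r-r_0|)$ as $r\to r_0$.*

This holds if the curve $\{\kappa=1\}$ has a nonvertical tangent at $\eta\bar\gamma$. It also holds for every convex $\Gamma$, and it cannot simply be dropped; see Section 5.

## 3 Estimator for the extreme case

Let $K$ be a bounded probability density supported by the unit ball of $\mathbb R^d$. Take $h_n=n^{-\Delta}$ and $T=a\ln n$, where
$$
0<10M^8a<\min\Big(\frac\Delta M,\frac{1-\Delta d}2\Big). \tag{3}
$$
At intermediate levels we use the kernel estimator
$$
\hat S(s)=\frac{\sum_{i}K((x_0-X_i)/h_n)\,\mathbb 1_{\{\ln Y_i^{(1)}>s_1,\ \ln Y_i^{(2)}>s_2\}}}{\sum_iK((x_0-X_i)/h_n)}
$$
and its margins $\hat S_j$. Two joint tails $F,G$, with margins $F_j,G_j$, are compared through
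$$
D_T(F,G)=\sup_{s\in[T,9M^7T]^2}\max\left(\Big|\ln\frac{F(s)}{G(s)}\Big|,\ \Big|\ln\frac{F_1(s_1)}{G_1(s_1)}\Big|,\ \Big|\ln\frac{F_2(s_2)}{G_2(s_2)}\Big|\right).
$$

Enumerate the finitely supported probability measures with rational weights on a countable dense subset of $\mathcal Z$. Let $\mathcal C_n$ consist of those $Q'$ for which
$$
D_T(S_{Q'},\hat S)\le\delta_n:=e^{-T/(2M)}\qquad\text{and}\qquad \hat S(T\gamma)\ge e^{-T-\ln^2T}\quad Q'\text{-a.s.}
$$
The first requirement is a set of linear inequalities in the weights. The second excludes types that are heavier than the data support.

Our estimator is $\hat\theta_{\beta,p}(x_0)=\theta_{\beta,p}(\hat Q)$, where $\hat Q$ is the first element of $\mathcal C_n$. It belongs to the interval
$$
\mathcal I_n=\Big[(1-\delta_n)\inf_{Q'\in\mathcal C_n}\theta_{\beta,p}(Q'),\ (1+\delta_n)\sup_{Q'\in\mathcal C_n}\theta_{\beta,p}(Q')\Big].
$$
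Both are defined arbitrarily if $\hat S$ is undefined or $\mathcal C_n$ is empty. They use the bound $M$, but neither $\Gamma$ nor $\beta_c$. The numerical constants are chosen for the proofs and are not meant as a finite sample prescription.

We do not need $\hat Q$ to be close to $Q$. The following deterministic theorem says that every mixture which fits at intermediate levels, and is not too heavy, extrapolates correctly.

**Theorem 1** *Fix $N,\sigma>0$. Let $Q$ have index support $\Gamma$ and satisfy (2). Let $Q'$ be any probability measure on $\mathcal Z$ with*
$$
D_T(S_{Q'},S_Q)\le e^{-\sigma T}\qquad\text{and}\qquad\kappa(\gamma)\le1+\varepsilon_T\quad Q'\text{-a.s.},\qquad \varepsilon_T:=\frac{2\ln^2T}{T} .
$$
*There are $c,C,T_0>0$, depending only on $(\Gamma,\beta,M,N,\sigma)$, such that for $T\ge T_0$*
$$
|S_{j,Q'}(t)/S_{j,Q}(t)-1|\le e^{-cT},\qquad 2T\le t\le NT, \tag{4}
$$
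*and, whenever $4M^3T\le s_2\le NT$ and $|s_1-r_0s_2|\le N\ln T$:*

*(i) if $\beta<\beta_c$ and $(\mathcal G)$ holds, then $|m_{Q'}(s)/m_Q(s)-1|\le C(\ln T)^{-1-\beta}$;*

*(ii) if $\beta>\beta_c$, or if $\Gamma$ is a single point, then $|m_{Q'}(s)/m_Q(s)-1|\le e^{-cT}$.*

Except in the single point case, the proof uses only that $r_0\in[M^{-2},M^2]$. It therefore covers every such ray, with $\beta_c$ and $(\mathcal G)$ taken at that ray. For $\beta=0$ this gives a statement about joint tail probabilities.

**Theorem 2** *Assume (3), and let $n^{-N}\le p\le1/n$ for a fixed $N$. The following statements hold with probability tending to one, uniformly over $\mathcal P(\Gamma,M)$. The interval $\mathcal I_n$ contains $\theta_{\beta,p}(x_0)$, and for some constants $c,C>0$,*
$$
\sup_{\theta\in\mathcal I_n}\left|\frac{\theta}{\theta_{\beta,p}(x_0)}-1\right|\le
\begin{cases}
C(\ln\ln n)^{-1-\beta}&\text{if }\beta<\beta_c\text{ and }(\mathcal G)\text{ holds},\\[2pt]
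n^{-c}&\text{if }\beta>\beta_c\text{, or if }\Gamma\text{ is a single point}.
\end{cases}
$$
*In particular, these bounds apply to $\hat\theta_{\beta,p}(x_0)$.*

Coverage requires no geometric condition. When nothing hidden affects the tail indices, the procedure automatically has a polynomial rate. We make no claim that the exponent $c$ is optimal, and we do not determine the rate at $\beta=\beta_c$.

## 4 Optimality of the rate

For the lower bound, $\Gamma$ must contain an arc that crosses the direction $r_0$.

**Assumption $(\mathcal A)$** *There is a real analytic function $\alpha$ near $r_0$ such that $(r,1)/\alpha(r)\in\Gamma$, $\lambda(r)=\alpha(r)+O((r-r_0)^2)$ and $\alpha'(r_0)<\alpha(r_0)/r_0$.*

**Theorem 3** *Assume $(\mathcal A)$ and $0\le\beta<\beta_c$, and let $M$ be large enough. For $n^{-N}\le p\le1/n$ there is a $c>0$ such that*
$$
\liminf_{n\to\infty}\ \inf_{\tilde\theta_n}\ \sup_{\mathbb P\in\mathcal P(\Gamma,M)}\mathbb P\left(\left|\frac{\tilde\theta_n}{\theta_{\beta,p}(x_0)}-1\right|\ge\frac c{(\ln\ln n)^{1+\beta}}\right)\ge\frac12,
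$$
*where the infimum is over all estimators, including those that know $\Gamma$.*

Since $(\mathcal A)$ implies $(\mathcal G)$, Theorems 2 and 3 determine the minimax rate under $(\mathcal A)$.

## 5 Examples

**Convex index sets.** If $\Gamma$ is convex, then so is $\{s\ge0:\kappa(s)\le1\}$. Thus $\lambda$ is convex and $\beta_c$ is its right derivative at $r_0$. The left derivative can serve as $\vartheta$ in $(\mathcal G)$: it vanishes if $\bar\gamma\in\Gamma$, and otherwise it is at most $1/\bar\gamma_1<\lambda(r_0)/r_0$.

If $\Gamma$ is a convex body with $C^2$ boundary, then $\eta<1$. A supporting line of $\{\kappa\le1\}$ at $\eta\bar\gamma$ is then neither horizontal nor vertical, which forces $\eta\bar\gamma\in\partial\Gamma$. A small circle inside $\Gamma$, tangent at that point, supplies a function $\alpha$ such that $\lambda$ lies between $\alpha$ and its tangent. Hence $(\mathcal A)$ holds.

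For the disc with centre $(g,g)$ and radius $\varrho$ one finds
$$
\beta_c=1/(2g+\sqrt2\varrho).
$$
Take $g=0.3$ and $\varrho=0.05$, indices of the size reported for the insurance claims in Goegebeur et al. (2023). Then $\beta_c\approx1.49$. The second moment is estimable at a polynomial rate, while the minimax rate for the mean is $(\ln\ln n)^{-2}$. As $\varrho\downarrow0$ the slow range becomes $\beta g<1/2$, which is exactly the range of their central limit theorem.

**Failure without $(\mathcal G)$.** Take $\beta=1$ and $p=n^{-3}$. Let $E$ be standard exponential and $b\in(0,\infty]$. Independently of $X$, let $(\ln Y^{(1)},\ln Y^{(2)})$ be, with equal probabilities,
$$
(0.3E,\ 0.1E),\qquad(0.15E,\ 0.3E),\qquad\big(0.15E,\ 0.3(E-b)_+-E\,\mathbb 1_{\{E\le b\}}\big).
$$
The last two components together form one type with $R(1,1)\ge1/2$, so $(\mathcal M)$ holds uniformly in $b$. Here $\beta_c=5/3$, but $(\mathcal G)$ fails because $\lambda(r)=r/0.15$ near $r_0=1$.

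The first two components contribute amounts of order $p^{2.1}$ and $p^{1.7}$ to $p\,\theta_{1,p}$. The third contributes as much as the second if $b=2\ln n$, and nothing if $b=\infty$. These two laws are within $n^{-2}$ in total variation, yet the ratio of their excess moments tends to $2$. No estimator is uniformly consistent in relative error.

## 6 Preliminary results

Below, $c$ and $C$ are positive constants that may change from line to line. They never depend on the type, the mixing measure, $T$ or $n$. For a type we put $\rho=\gamma_1/\gamma_2$ and
$$
I(\gamma,r)=(1-\beta\gamma_1)\max\Big(\frac r{\gamma_1},\frac1{\gamma_2}\Big)=\max\Big(\frac r{\gamma_1},\frac1{\gamma_2}\Big)-\beta\max(r,\rho).
$$
This is the minimum of $\max(r'/\gamma_1,1/\gamma_2)-\beta r'$ over $r'\ge r$. Therefore $\lambda_\beta(r)=\min_{\gamma\in\Gamma}I(\gamma,r)$.

**Lemma 1** *The following hold uniformly in $z\in\mathcal Z$ and $s,s'\in\mathbb R^2$.*

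*(a) One has $m_z(s+t\gamma)=e^{-(1-\beta\gamma_1)t}m_z(s)$ for $t\in\mathbb R$, and*
$$
m_z(s)\asymp e^{-(1-\beta\gamma_1)\max(s_1/\gamma_1,\,s_2/\gamma_2)},\qquad m_z(s')\le e^{C|s-s'|}m_z(s).
$$

*(b) There is a polynomial $\Pi$ of degree at most $\lceil\beta\rceil$, with coefficients $O(m_z(s))$, such that $|m_z(s_1+u,s_2)-\Pi(u)|\le C|u|^{1+\beta}m_z(s)$ for $|u|\le1$.*

*(c) If $\beta>0$, there is a $c_z\asymp1$ with $m_z(v,0)=c_z+O(e^{(\beta\wedge1)v})$ for $v\le0$.*

**Lemma 2** *Under (2), for $s_1,s_2,t\ge1$,*
$$
c|s|^{-M}\le m_Q(s)e^{s_2\lambda_\beta(s_1/s_2)}\le C,\qquad c|s|^{-M}\le S_Q(s)e^{\kappa(s)}\le C,\qquad ct^{-M}\le S_{j,Q}(t)e^{t/\bar\gamma_j}\le C .
$$
*Under $(\mathcal M)$, as $p\downarrow0$,*
$$
s_{Q,j}=\bar\gamma_j\ln(1/p)+O(\ln\ln(1/p)),\qquad \theta_{\beta,p}(x_0)=\theta_{\beta,p}(Q)\big(1+O(e^{-(s_{Q,1}\wedge s_{Q,2})/M})\big).
$$

**Lemma 3** *(a) Let $0<2\omega\le t_0\le1/2$, and let $F$ be holomorphic near*
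$$
\Omega=\{t\in\mathbb C:\ t_0/2\le\operatorname{Re}t\le2,\ |\operatorname{Im}t|\le\omega\}.
$$
*Suppose that $|F|\le D$ on $\Omega$ and $|F|\le\delta$ on $[t_0,2t_0]$, where $\delta\le1\le D$. Then $|F(1)|\le D\,\delta^{\exp(-C_0/\omega)}$ for an absolute constant $C_0$.*

*(b) Let $\mu$ be a signed measure on $[-C\varepsilon_T,C]$ with total variation at most $C$, and let $T\le\ell_0\le L/2\le CT$. If $|\int e^{-b\ell}\mu(db)|\le e^{-cT}$ for $\ell\in[\ell_0,2\ell_0]$, then $|\int e^{-bL}\mu(db)|\le e^{-c'T}$ for large $T$, where $c'>0$ depends only on $c$ and $C$.*

**Lemma 4** *(a) There is an even entire function $\varphi$, whose restriction to $\mathbb R$ is a probability density, with $|\varphi(u+iy)|\le C\exp(-c|u|^{4/5}+|y|)$.*

*(b) For fixed $B>0$ and large $L$ there is an entire function $V_{B,L}$ with $V_{B,L}(0)=1$ and*
$$
|V_{B,L}(u+iy)|\le\exp\big(1-B(|u|\wedge L)+3B|y|\ln L\big).
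$$
*On $\mathbb R$ it takes values in $[-1,1]$, and each of its derivatives is bounded uniformly in $L$.*

### 6.1 Proof of Lemma 1

(a) The identity follows from the homogeneity of $R$. Homogeneity and monotonicity also give $R(b_1v_1,b_2v_2)\le(b_1\vee b_2)R(v_1,v_2)$. Hence $\ln S_z$ is Lipschitz, and so is $\ln m_z$, after rescaling $y$ by $e^{s_1}$ in its definition.

Since $R(1,1)(v_1\wedge v_2)\le R(v_1,v_2)\le v_1\wedge v_2$, we have $m_z(v,0)\asymp\mathbb E(e^{\gamma_1E}-e^v)_+^\beta$ with $E$ standard exponential. This is of order $\min(1,e^{-(1/\gamma_1-\beta)v})$. The identity extends the estimate to all $s$.

(b) For $\beta=0$ this follows from (a). Otherwise write
$$
m_z(s_1+u,s_2)=\int(y-e^u)_+^\beta f(y)\,dy,\qquad f(y)=-e^{\beta s_1}\frac d{dy}S_z(s_1+\ln y,s_2).
$$
The Lipschitz property of $\ln S_z$ gives $0\le f\le Ce^{\beta s_1}S_z(s)\le Cm_z(s)$ almost everywhere on $[1/e,4]$. Also $\int_4^\infty y^\beta f(y)\,dy\le Cm_z(s)$.

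The integral over $y>4$ is thus smooth in $u\in[-1,1]$, with derivatives $O(m_z(s))$. The integral over $y\le4$, as a function of $x=e^u$, has $\lceil\beta\rceil$ derivatives. The last is a multiple of $\int_x^4(y-x)^{\beta-\lceil\beta\rceil}f(y)\,dy$, which is Hölder continuous with exponent $1+\beta-\lceil\beta\rceil$ and constant $O(m_z(s))$. Taylor's formula gives the claim.

(c) Let $\nu$ be the measure on $(0,\infty)$ with $\nu(y,\infty)=S_z(\ln y,0)\asymp\min(1,y^{-1/\gamma_1})$. Then $m_z(v,0)=\int(y-e^v)_+^\beta\,d\nu$. Put $c_z=\int y^\beta\,d\nu$ and use
$$
0\le y^\beta-(y-e^v)_+^\beta\le Ce^{(\beta\wedge1)v}y^{(\beta-1)_+}.\qquad\square
$$

### 6.2 Proof of Lemma 2

The upper bounds follow from Lemma 1(a) and the definition of $S_{j,z}$. For the lower bounds, restrict the integral to indices within $1/|s|$, or $1/t$, of a point of $\Gamma$ that minimizes the exponent. On this set the exponent changes by $O(1)$, so (2) applies. The expansion of $s_{Q,j}$ follows.

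For every mixing measure, the derivative of $\ln S_{j,Q}$ lies in $[-M,-1/M]$. Hence (1) gives $\ln U_j(1/p|x_0)=s_{Q,j}+O(e^{-s_{Q,j}/M})$. Now $p\,\theta_{\beta,p}(x_0)$ is given by the formula defining $m_z$, with $S$ in place of $S_z$, evaluated at these log-quantiles. The last claim follows from (1) and the Lipschitz property of $\ln m_Q$. $\square$

### 6.3 Proof of Lemma 3

We use the two-constants theorem (Ransford, 1995, Section 4.3). It states that a holomorphic function bounded by $1$ on a bounded domain, and by $\delta\le1$ on a part of the boundary, is bounded at each point by $\delta$ raised to the harmonic measure of that part.

Apply it to $F/D$ in the disc with centre $t\in[2t_0,1]$ and radius $\omega$, slit along $[t-\omega,t]$. Seen from $(t,t+\omega/2]$, the slit has harmonic measure at least an absolute constant $c_*\in(0,1)$. A bound $\delta'\le 1$ on $[t_0,t]$ therefore gives the bound $(\delta')^{c_*}$ on $[t_0,t+\omega/2]$. At most $3/\omega$ such steps reach the point $1$, which proves (a).

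For (b), take $F(t)=\int e^{-bLt}\mu(db)$, $t_0=\ell_0/L$, $\omega=t_0/2$ and $D=e^{C\ln^2T}$. $\square$

### 6.4 Proof of Lemma 4

The function $\operatorname{sinc}w=\sin(w)/w$ satisfies $|\operatorname{sinc}w|\le e^{|\operatorname{Im}w|}\min(1,1/|w|)$. Put
$$
\varphi(w)=c\prod_{j\ge1}\operatorname{sinc}^2\Big(\frac w{10j^{5/4}}\Big),\qquad V_{B,L}(w)=\prod_{j=1}^{\lceil BL\rceil}\operatorname{sinc}\Big(\frac{eBw}j\Big),
$$
where $c$ normalizes the integral of $\varphi$. The growth in $y$ follows from $\sum_j j^{-5/4}<5$ and $e\sum_{j\le\lceil BL\rceil}1/j\le3\ln L$. Every factor whose argument has modulus at least $e$ gains a factor $1/e$, and counting these factors gives the decay in $u$.

Finally, $V_{B,L}$ is the characteristic function of $eB\sum_j\xi_j/j$, with independent $\xi_j$ uniform on $[-1,1]$. By Hoeffding's inequality, each moment of this sum is bounded uniformly in $L$. $\square$

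## 7 Proof of the main results

### 7.1 Proof of Proposition 1

The expansion follows from Lemma 2, because $\lambda_\beta$ is Lipschitz. We have $\lambda_\beta(r_0)\le\lambda(r_0)-\beta r_0$, with equality exactly when $\beta\le\beta_c$, and $\bar\gamma_2\lambda(r_0)=1/\eta$. If $\bar\gamma\notin\Gamma$, then $\lambda(r)-\beta r>(1/\bar\gamma_1-\beta)r_0$ for all $r\ge r_0$. This gives $\zeta(\beta)<\beta\bar\gamma_1$. $\square$

### 7.2 Proof of Theorem 1

Throughout, $T$ is large and we consider only types with $\kappa(\gamma)\le1+\varepsilon_T$. These carry both $Q$ and $Q'$. For such a type, $\gamma\le(1+\varepsilon_T)g$ for some $g\in\Gamma$. Hence, for bounded $r'$,
$$
\frac1{\gamma_j}\ge\frac1{\bar\gamma_j}-C\varepsilon_T,\qquad \max\Big(\frac{r'}{\gamma_1},\frac1{\gamma_2}\Big)\ge\lambda(r')-C\varepsilon_T,\qquad\frac1{\gamma_2}\ge\lambda(\rho)-C\varepsilon_T. \tag{5}
$$
Lemma 3(b), with $\ell_0=T$, applies to $e^{\ell/\bar\gamma_j}(S_{j,Q}-S_{j,Q'})(\ell)$. Together with Lemma 2, this proves (4).

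For $s'\in[T,8M^4T]^2$, Lemma 1(a) gives $m_Q(s')\ge ce^{-8M^5T}$. Since $1/\gamma_1-\beta\ge M^{-2}$, the range $\ln y>9M^7T$ contributes at most $Ce^{-9M^5T}$ to $m_z(s')$. The bound on $D_T$ therefore yields
$$
|m_{Q'}(s')/m_Q(s')-1|\le e^{-cT},\qquad s'\in[T,8M^4T]^2. \tag{6}
$$

Write the target point as $s=(rL,L)$, so that $L|r-r_0|\le N\ln T$. Put $\lambda_0=\lambda(r_0)$ and $\ell_0=2M^2T$. Then (6) applies at $(r'\ell,\ell)$ whenever $|r'-r_0|\le r_0/2$ and $\ell\in[\ell_0,2\ell_0]$.

**Part (i).** Replacing $\vartheta$ by $\max(\vartheta,(\beta+\beta_c)/2)$ preserves $(\mathcal G)$. Indeed, to the left of $r_0$ the inequality becomes weaker, to the right we use the definition of $\beta_c$, and $\beta_c\le\lambda_0/r_0$. We may thus assume that
$$
c_0:=\tfrac12\min(\vartheta-\beta,\ \lambda_0/r_0-\vartheta)>0.
$$
Let $t_0=\ell_0/L$ and $t_*=2M^2/N$, so that $t_*\le t_0\le1/2$. With $C_0$ from Lemma 3, put
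$$
\varepsilon=\min\Big(\frac{c_0t_*}{16},\frac{c_0t_*^2}{256\,C_0}\Big),\qquad \Xi=\varepsilon\ln L,\qquad\omega=\frac{c_0t_*^2}{128\,\Xi}. \tag{7}
$$

*Step 1: tilting and localization.* Define, for $r'\in\mathbb R$ and $\ell>0$,
$$
f_z(r',\ell)=e^{\ell[\lambda_0+\vartheta(r'-r_0)-\beta r']}\,m_z(r'\ell,\ell).
$$
By Lemma 1(a),
$$
f_z(r',\ell)=e^{-b_z\ell}\psi_z\big((r'-\rho)\ell\big),\qquad b_z=\frac1{\gamma_2}-\lambda_0-\vartheta(\rho-r_0),\qquad\psi_z(v)=e^{(\vartheta-\beta)v}m_z(v,0),
$$
and $\psi_z(v)\le C\min(e^{(\vartheta-\beta)v},e^{-(1/\gamma_1-\vartheta)v})$.

Let $\gamma^\circ=(r_0,1)/\lambda_0$. Call a type *near* if $|\gamma-\gamma^\circ|<\delta$, and put $u_z=L(\rho-r)$. By $(\mathcal G)$ and (5), we can fix $\delta$ so small that all near types satisfy
$$
\psi_z(v)\le Ce^{-c_0|v|},\qquad|u_z|\le L,\qquad Lb_z\ge-\varepsilon|u_z|-C\ln^2T. \tag{8}
$$

We claim that $I(\gamma,r_0)>\lambda_0-\beta r_0$ whenever $\kappa(\gamma)\le1$ and $\gamma\ne\gamma^\circ$. If $\rho\ge r_0$, then
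$$
I(\gamma,r_0)=1/\gamma_2-\beta\rho\ge\lambda(\rho)-\beta\rho\ge\lambda_0-\beta r_0+(\beta_c-\beta)(\rho-r_0),
$$
and the value $\lambda_0-\beta r_0$ forces $\gamma=\gamma^\circ$. If $\rho<r_0$, then $I(\gamma,r_0)=r_0/\gamma_1-\beta r_0$ and $1/\gamma_1\ge\lambda(\rho)/\rho>\lambda_0/r_0$. The strict inequality holds near $r_0$ by $(\mathcal G)$, and then for all $\rho<r_0$ by monotonicity. This proves the claim.

By compactness and Lemma 1(a), there is now a positive $\delta_1\le\min(1,r_0/4)$ such that all types that are not near satisfy
$$
f_z(r',\ell)\le Ce^{-\delta_1\ell},\qquad|r'-r_0|\le2\delta_1. \tag{9}
$$
Let $f_Q$ and $f_{Q'}$ be the integrals of $f_z$ over the near types only.

*Step 2: an angular average is analytic.* Choose a polynomial multiple $\varphi^*$ of $\varphi$ with integral $1$ and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. This is possible because the moment matrix of $\varphi$ is positive definite. Put
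$$
w(u)=\Xi\,\varphi^*(\Xi u)\,V_{2\varepsilon,L}(u).
$$
By Lemma 4,
$$
|w(u+iy)|\le C\Xi\exp\big(-c|\Xi u|^{4/5}-2\varepsilon(|u|\wedge L)+8\Xi|y|\big). \tag{10}
$$
For real $t>0$ define
$$
F(t)=\int_{\mathbb R}w(u)\,(f_Q-f_{Q'})(r+u/L,\,Lt)\,du .
$$
The substitution $v=t(u-u_z)$, made separately for each type, gives
$$
F(t)=\frac1t\int_{\text{near}}e^{-b_zLt}\int_{\mathbb R}\psi_z(v)\,w(u_z+v/t)\,dv\ (Q-Q')(dz).
$$
Here $t$ no longer enters the argument of $\psi_z$, so it may be taken complex.

On the rectangle $\Omega$ of Lemma 3 we have $|1/t|\le2/t_*$ and $|\operatorname{Im}(1/t)|\le4\omega/t_*^2$. Hence (7), (8) and (10) imply
$$
|e^{-b_zLt}|\le e^{2\varepsilon|u_z|+C\ln^2T},
$$
$$
|w(u_z+v/t)|\le C\Xi\exp\Big(-2\varepsilon|u_z|+\Big(\frac{4\varepsilon}{t_*}+\frac{32\Xi\omega}{t_*^2}\Big)|v|\Big)\le C\Xi\,e^{-2\varepsilon|u_z|+c_0|v|/2}.
$$
Since $\psi_z(v)\le Ce^{-c_0|v|}$, the function $F$ is holomorphic near $\Omega$, and $|F|\le e^{C\ln^2T}$ on $\Omega$.

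*Step 3: continuation.* For real $t\in[t_0,1]$ and near types, (8) and $\varepsilon\le c_0$ give
$$
f_z(r+u/L,Lt)\le e^{t(\varepsilon|u_z|-c_0|u-u_z|)+C\ln^2T}\le e^{\varepsilon(|u|\wedge L)+C\ln^2T}. \tag{11}
$$
Let $t\in[t_0,2t_0]$. For $|u|\le\delta_1L$, (6) and (9) show that $|f_Q-f_{Q'}|\le e^{-cT}(1+f_Q)$ at $(r+u/L,Lt)$. By (10) and (11), this range contributes at most $e^{-cT}$ to $|F(t)|$. The range $|u|>\delta_1L$ contributes at most $e^{-\varepsilon\delta_1L+C\ln^2T}$. So $|F|\le e^{-cT}$ on $[t_0,2t_0]$.

By (7), $C_0/\omega\le\frac12\ln L$. Lemma 3(a) now gives
$$
|F(1)|\le\exp\big(C\ln^2T-cTL^{-1/2}\big)\le e^{-c\sqrt T}. \tag{12}
$$

*Step 4: removing the average.* Let $G(u)=V_{2\varepsilon,L}(u)f(r+u/L,L)$, where $f$ is either $f_Q$ or $f_{Q'}$. By Lemma 1(a), Lemma 4(b) and (11),
$$
|G(u)|\le\min\big(e^{C|u|}G(0),\ e^{C\ln^2T}\big).
$$
The expansion in Lemma 1(b) survives integration over the types and multiplication by $V_{2\varepsilon,L}(u)e^{(\vartheta-\beta)u}$. There is thus a polynomial $\Pi$ of degree at most $\lceil\beta\rceil$, with $\Pi(0)=G(0)$ and coefficients $O(G(0))$, such that
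$$
|G(u)-\Pi(u)|\le
\begin{cases}
C|u|^{1+\beta}e^{C|u|}G(0),&|u|\le\Xi^3,\\
C|u|^{1+\beta}G(0)+e^{C\ln^2T},&|u|>\Xi^3.
\end{cases}
$$
On the first range $|u|\le\Xi^{-1/5}|\Xi u|^{4/5}$, so the decay of $\varphi^*(\Xi u)$ absorbs $e^{C|u|}$. On the second range $\Xi|\varphi^*(\Xi u)|$ has integral at most $C\exp(-c\,\Xi^{16/5})$. The moment conditions on $\varphi^*$ therefore give
$$
\int\Xi\varphi^*(\Xi u)G(u)\,du=G(0)\big(1+O(\Xi^{-1-\beta})\big)+O(e^{-\ln^3T}).
$$
Combined with (12), this shows that
$$
f_{Q'}(r,L)=f_Q(r,L)\big(1+O(\Xi^{-1-\beta})\big)+O(e^{-\ln^3T}).
$$
Since $\lambda_\beta(r_0)=\lambda_0-\beta r_0$, Lemma 2 and (9) give $f_Q(r,L)\ge T^{-C}$. The types that are not near contribute $O(e^{-cT})$. As $\Xi\asymp\ln T$, part (i) follows.

**Part (ii), $\beta>\beta_c$.** Now $\beta>0$ and $\lambda_\beta(r_0)<\lambda_0-\beta r_0$. By (5), for a small fixed $\delta>0$, the types with $\rho\le r_0+\delta$ satisfy
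$$
I(\gamma,r_0)\ge\lambda_0-\beta(r_0+\delta)-C\varepsilon_T\ge\lambda_\beta(r_0)+\delta.
$$
The other types satisfy $b_z:=1/\gamma_2-\beta\rho-\lambda_\beta(r_0)\ge-C\varepsilon_T$. Parts (a) and (c) of Lemma 1 give, for $\ell_0\le\ell\le L$,
$$
e^{\ell\lambda_\beta(r_0)}m_Q(r\ell,\ell)=\int_{\{\rho>r_0+\delta\}}c_ze^{-b_z\ell}\,Q(dz)+O(e^{-cT}),
$$
and the same holds for $Q'$. For $Q$, the left side lies between $T^{-C}$ and $T^C$ by Lemma 2. The claim follows from (6) and Lemma 3(b).

**Part (ii), $\Gamma=\{\bar\gamma\}$.** Put $b_j=1/\gamma_j-1/\bar\gamma_j$. The function $e^{t/\bar\gamma_j}S_{j,Q}(t)$ is constant. Taking the second difference of $e^{t/\bar\gamma_j}S_{j,Q'}(t)$ at $T,2T,3T$, we obtain
$$
\int e^{-b_jT}(1-e^{-b_jT})^2\,dQ'\le Ce^{-\sigma T}.
$$
With $E_j=\{|b_j|T>e^{-\sigma T/4}\}$, it follows that $\int_{E_j}e^{-b_jT}dQ'\le Ce^{-\sigma T/2}$.

Let $s'=(s_1-r_0L,0)$ and, for $\ell_0\le t\le L/\bar\gamma_2$, put
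$$
H_z(t)=e^{(1-\beta\bar\gamma_1)t}m_z(t\bar\gamma+s').
$$
Since $(1-\beta\gamma_1)\bar\gamma_jt\in[T,CT]$, Lemma 1(a) and (5) give $H_z(t)\le e^{-b_jT+C\ln^2T}$ for $j=1,2$. So $E_1\cup E_2$ contributes $O(e^{-cT})$ to $\int H_z(t)\,dQ'$. Outside this set, Lemma 1(a) gives $H_z(t)=H_z(\ell_0)(1+O(e^{-cT}))$.

Finally, $\int H_z(t)\,dQ$ is constant in $t$ and at least $T^{-C}$. Relation (6) at $t=\ell_0$ thus carries over to $t=L/\bar\gamma_2$, which corresponds to the point $s$. $\square$

### 7.3 Proof of Theorem 2

Given the covariates, $\hat S$ is an average of independent indicators with weights $w_i$. By $(\mathcal H)$ its bias is at most $Mh_n^{1/M}$. By Chebyshev's inequality, $\sum_iw_i^2\le\max_iw_i\le C/(nh_n^d)$ with probability tending to one.

Orthants cut out at most $(n+1)^2$ subsets of the sample. Symmetrization and the sub-Gaussian maximal inequality therefore bound the conditional mean of the centred supremum by $C(\ln n\sum_iw_i^2)^{1/2}$. In view of (3), the event
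$$
\sup_s|\hat S(s)-S(s)|\le e^{-10M^8T}
$$
has probability tending to one, uniformly over the class. We work on this event, on which the same bound holds for the margins.

In the window defining $D_T$, the functions $S_Q$ and $S_{j,Q}$ are at least $ce^{-9M^8T}$. Thus (1) gives $D_T(S_Q,\hat S)\le Ce^{-T/M}=o(\delta_n)$. Similarly, by Lemma 2,
$$
cT^{-M}e^{-T\kappa(\gamma)}\le\hat S(T\gamma)\le Ce^{-T\kappa(\gamma)},\qquad\gamma\in[1/M,M]^2.
$$
The support constraint in $\mathcal C_n$ therefore admits every $\gamma$ with $\kappa(\gamma)\le1+1/T$, which includes a neighbourhood of $\Gamma$. It excludes every $\gamma$ with $\kappa(\gamma)>1+\varepsilon_T$.

It follows that $Q$ is a weak limit of elements of $\mathcal C_n$. The map $Q'\mapsto\theta_{\beta,p}(Q')$ is weakly continuous. By Lemma 2 and (3),
$$
5M^3T\le s_{Q,j}\le CT,\qquad|s_{Q,1}-r_0s_{Q,2}|\le C\ln T,\qquad\theta_{\beta,p}(x_0)=\theta_{\beta,p}(Q)(1+o(\delta_n)).
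$$
Hence $\theta_{\beta,p}(x_0)\in\mathcal I_n$.

Every $Q'\in\mathcal C_n$ satisfies the hypotheses of Theorem 1, with $\sigma=1/(3M)$ and a sufficiently large constant in place of $N$. By (4), $s_{Q'}=s_Q+O(e^{-cT})$. Since $\ln m_{Q'}$ is Lipschitz,
$$
\frac{\theta_{\beta,p}(Q')}{\theta_{\beta,p}(Q)}=\frac{m_{Q'}(s_Q)}{m_Q(s_Q)}\big(1+O(e^{-cT})\big).
$$
Parts (i) and (ii) of Theorem 1 complete the proof. $\square$

### 7.4 Proof of Theorem 3

We use Le Cam's two-point method, see Tsybakov (2009). In both laws, $X$ is uniform on the unit ball around $x_0$ and independent of the risks.

*Step 1: construction.* Mixing uniform laws on $2^{-j}$-nets of $\Gamma$ of size $O(4^j)$, with weights $2^{-j}$, gives a probability $\pi$ on $\Gamma$ such that $\pi(|\gamma-g|\le\varepsilon)\ge c\varepsilon^3$ for $g\in\Gamma$ and $\varepsilon\le1$. Let $P^0$ be the law of the log-risks $E\gamma$, where $\gamma\sim\pi$ and $E$ is an independent standard exponential variable.

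Let $s^0=(r_nL,L)$ be the point at which both marginal survival functions of $P^0$ equal $2p$. By Lemma 2, $L\sim\bar\gamma_2\ln(1/p)$ and $r_n=r_0+O(\ln L/L)$.

Under $(\mathcal A)$ the function $\lambda$ is differentiable at $r_0$, which excludes $\bar\gamma\in\Gamma$. So we can fix $\eta<q'<q<1$, and then $\varepsilon>0$ with
$$
c_1:=1-2\varepsilon-q(1+2\varepsilon)>0.
$$
Note that $(r_0,1)/\alpha(r_0)=\eta\bar\gamma$. Choose $\delta\in(0,1)$ such that $\alpha$ is holomorphic, with $\operatorname{Re}\alpha\ge c$, near the disc $|r-r_0|\le3\delta$. For real $r$ in this disc, we also require that $(r,1)/\alpha(r)$ belongs to $\Gamma$ and is at most $q'\bar\gamma$.

Let $B$ be a large constant, $\Xi=4B\varepsilon^{-1}\ln L$, and $\varphi_b(u)=b\varphi(bu)$. Define
$$
W(u)=V_{B,L}(u)e^{-Bu^2/L},\qquad g(u)=e^{i\Xi u}\varphi_{\varepsilon\Xi}(u)W(u).
$$
By Lemma 4, $|W(u)|\le e^{1-B|u|}$ on $\mathbb R$, and
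$$
|g(u+iy)|\le C\Xi\exp(-B|u|-\Xi y+2\varepsilon\Xi|y|),\qquad|y|\le L. \tag{13}
$$
Moreover $\int e^{B|u|}|g(u)|\,du\le e$, while $\int|g|\le1$ and $\int|g|\to1$.

For $|u|\le\delta L$ and $v\in\mathbb R$, put $r=r_n+u/L$. Let $P_{u,v}$ be the law of the log-risks $(r\ell+v,\ell)$, where $\ell$ is exponential with rate $\alpha(r)$. For a complex measure $\nu$, write $P_\nu=\int P_{u,v}\,\nu(du,dv)$. Set
$$
\mu(du,dv)=g(u)g(v)\mathbb 1_{\{|u|\le\delta L\}}\,du\,dv .
$$
For a complex number $\chi$ of modulus one, to be chosen later, let $\nu_\pm$ be $\frac12|\mu|\pm\frac14\operatorname{Re}(\chi\mu)$, completed to a probability measure by an atom at the origin. Our two laws are
$$
P^\pm=\tfrac12(P^0+P_{\nu_\pm}).
$$

*Step 2: both laws belong to the class.* The law $P^0$ and the atom are exact mixtures of types with $A_j=1$ and $R=\min$. In the remaining part, regard $u$ as the hidden covariate. Given $u$, the density of $v$ is at most $3|g|/\int|g|$, so $\mathbb E(e^{B|v|}|u)\le9$.

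With $\gamma=(r,1)/\alpha(r)$, the joint survival function given $u$ is exactly
$$
\mathbb E\big[\min(e^{(v-s_1)/\gamma_1},e^{-s_2/\gamma_2})\,\big|\,u\big],\qquad s_2\ge0.
$$
This equals $S_z(s)$ for the type with $A_1=\mathbb E(e^{v/\gamma_1}|u)$, $A_2=1$ and $R(v_1,v_2)=\mathbb E[\min(v_1e^{v/\gamma_1}/A_1,v_2)|u]$.

For $B\ge M+1$, Jensen's inequality gives $A_1\in[1/9,9]$ and $R(1,1)\ge1/81$. The second margin is exact. The relative error of the first at $t$ is at most $9\,\mathbb E(e^{v/\gamma_1}\mathbb 1_{\{v>t\}}|u)\le81e^{-t}$. Thus (1) holds for large $M$, and $\pi$ ensures (2).

*Step 3: the laws are indistinguishable.* The measure $P_\mu$ has the density
$$
(y,\ell)\mapsto\int_{-\delta L}^{\delta L}\alpha(r)e^{-\alpha(r)\ell}g(u)\,g(y-r\ell)\,du,\qquad \ell>0,\quad r=r_n+u/L.
$$
Its total variation on $\{\ell>qL\}$ is at most $\exp(-qL/(q'\bar\gamma_2))=o(1/n)$.

For $\ell\le qL$, replace the segment of integration by the other three sides of the rectangle of height $\delta L$ above it. On this contour, $-q\operatorname{Im}u\le\operatorname{Im}(y-r\ell)\le0$. We apply (13) to both factors $g$ and integrate over $y$ and $\ell$. The total variation on $\{\ell\le qL\}$ is then at most
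$$
C\Xi^2\int e^{-B|\operatorname{Re}u|-c_1\Xi\operatorname{Im}u}\,|du|\le C\Xi^2L\big(e^{-B\delta L}+e^{-c_1\delta\Xi L}\big),
$$
which is $o(1/n)$ for $B\ge2M/\delta$.

Hence $\|P_\mu\|=o(1/n)$. In particular $\mu(\mathbb R^2)=o(1/n)$, so the atoms of $\nu_+$ and $\nu_-$ differ by $o(1/n)$. Consequently $\|P^+-P^-\|=o(1/n)$, and the total variation distance between the two sample laws tends to zero.

*Step 4: the excess moments differ.* Let $m[P]$ be the integral of $(Y^{(1)}-e^{s^0_1})_+^\beta\mathbb 1_{\{\ln Y^{(2)}>L\}}$ under $P$. With $\tau(r)=\alpha(r)/r$, a direct calculation gives
$$
m[P_{u,v}]=e^{(\beta r_n-\alpha(r))L}\phi_r(u+v),\qquad\phi_r(x)=\tau(r)\int_x^\infty e^{-\tau(r)(y-x)}(e^y-1)_+^\beta\,dy .
$$
Thus $m[P_\mu]=e^{(\beta r_n-\alpha(r_n))L}J_n$, where
$$
J_n=\iint e^{i\Xi(u+v)}\varphi_{\varepsilon\Xi}(u)\varphi_{\varepsilon\Xi}(v)H(u,v)\,du\,dv,
$$
$$
H(u,v)=W(u)W(v)\,e^{-(\alpha(r)-\alpha(r_n))L}\,\phi_r(u+v)\,\mathbb 1_{\{|u|\le\delta L\}}.
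$$
Since $\phi_r(x)\le Ce^{\beta|x|}$, the function $H$ is uniformly bounded when $B$ is large. For $|x|\le1$,
$$
\phi_r(x)=\phi_r(0)e^{\tau(r)x}-\frac{\tau(r)}{1+\beta}x_+^{1+\beta}+O(|x|^{2+\beta}).
$$
Near the origin, the first term and the other factors of $H$ have uniformly bounded derivatives of each order in $(u,v)$. Therefore
$$
H(u,v)=\Pi(u,v)-\frac{\tau(r_n)}{1+\beta}(u+v)_+^{1+\beta}+O\big((|u|+|v|)^{2+\beta}\big),
$$
where $\Pi$ is a polynomial with bounded coefficients and degree at most $\lceil\beta\rceil+1<2+\beta$. As $H$ is bounded, this expansion holds on all of $\mathbb R^2$.

By Lemma 4(a) and the Paley–Wiener theorem, the Fourier transform $\hat\varphi$ vanishes outside $[-1,1]$. Since $\varepsilon<1$, the polynomial contributes nothing to $J_n$. After rescaling,
$$
J_n=-\frac{\tau(r_n)}{1+\beta}\,J\,\Xi^{-1-\beta}+O(\Xi^{-2-\beta}),\qquad J=\int_0^\infty x^{1+\beta}e^{ix}(\varphi_\varepsilon*\varphi_\varepsilon)(x)\,dx.
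$$
Insert a factor $e^{-tx}$ in $J$, use Fourier inversion and let $t\downarrow0$. This shows that $J$ is a nonzero multiple of
$$
\int_{-\varepsilon}^{\varepsilon}\hat\varphi(\xi/\varepsilon)^2(1+\xi)^{-2-\beta}\,d\xi,
$$
which is positive because $\hat\varphi$ is real. Choose $\chi$ with $\chi J_n=|J_n|$. The difference between the atoms is negligible, so
$$
m[P^+]-m[P^-]\ge c\,\Xi^{-1-\beta}e^{(\beta r_n-\alpha(r_n))L}. \tag{14}
$$

It remains to compare this with $m[P^-]$. Near $r_0$, Assumption $(\mathcal A)$ gives
$$
\lambda(r)-\beta r\ge\lambda(r_0)-\beta r_0+(\alpha'(r_0)-\beta)(r-r_0)-C(r-r_0)^2.
$$
The right side is increasing near $r_0$, because $\alpha'(r_0)\ge\beta_c>\beta$. Further to the right, $\lambda(r)-\beta r$ exceeds its value at $r_0$ by at least $(\beta_c-\beta)(r-r_0)$. Hence
$$
\lambda_\beta(r_n)\ge\alpha(r_n)-\beta r_n-C(r_n-r_0)^2,
$$
and Lemma 2 yields $m[P^-]\le Ce^{(\beta r_n-\alpha(r_n))L}$.

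Finally, the indices in $P_{\nu_\pm}$ are at most $q'\bar\gamma$. By Lemma 2, the log-quantiles of $P^\pm$ at level $1-p$ therefore equal $s^0+O(e^{-cL})$. Lemma 1(a) and (14) show that the excess moments $\theta^\pm$ of the two laws satisfy
$$
\theta^+/\theta^-\ge1+c\,\Xi^{-1-\beta},\qquad \Xi\asymp\ln\ln n.
$$
For a sufficiently small $c>0$, no number is within relative distance $c(\ln\ln n)^{-1-\beta}$ of both $\theta^+$ and $\theta^-$. By Step 3, the two error probabilities of any estimator sum to at least $1-o(1)$. $\square$
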